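\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Umin}{\mathcal{U}_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem*{ers}{Theorem A}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Blocking Pairs in Optimal Transport:\\
{\large Sharp Rates for Smooth and Random Aligned Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenique, Root, and Sandomirskiy showed that, under aligned preferences, a matching
that minimizes Atkinson's index with parameter $\alpha$ is approximately stable for
large $\alpha$ and approximately egalitarian for large $-\alpha$. We strengthen both
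conclusions under regularity assumptions. With distance-based preferences in $\R^d$,
$d\ge2$, and bounded, compactly supported densities, the fraction of pairs that block
is $O(\alpha^{-(d+1)/2})$, and this order is attained in the worst case. In random
markets with $n$ agents per side and bounded conditional utility densities, the optimum
is exactly stable with high probability once $\alpha\gg n^{3/2}$. For independent
uniform utilities this is the threshold, and we find the limiting probability of
stability. For negative $\alpha$ and smooth utilities on compact Euclidean type spaces,
we remove the exceptional group of agents from the egalitarian guarantee, with the best
possible leading constant in dimensions $d\ge 2$.
\end{abstract}

\section{Introduction}

A matching is vulnerable when two agents would rather have each other than their
assigned partners. How vulnerable it is depends on what such a pair stands to gain and
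on how many such pairs there are. This paper studies the second question for matchings
chosen by a planner who optimizes a social welfare function.

Our starting point is the main theorem of \citet{ERS}, henceforth ERS. In their model
both members of a couple $(x,y)$ receive the same utility $U(x,y)$, and the planner
minimizes the average of $(1-e^{\alpha U})/\alpha$. This is an optimal transport
problem. ERS prove that for $\alpha>0$ no two agents can both gain more than
$(\ln2)/\alpha$ by blocking. For large negative $\alpha$, all but a fraction $\ep$ of
the couples come within $\ep=\ln|\alpha|/|\alpha|$ of the egalitarian utility level. The
first conclusion places no limit on the number of blocking pairs, and the second says
nothing about the agents who fare worst. We address both gaps for the same optimal
matchings, at the price of assumptions on the market.

We first count blocking pairs in continuum markets with bounded densities on compact
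sets (Theorem~\ref{th:count}). If $U$ is twice continuously differentiable with nonzero
gradients, and tastes vary in at least $k$ directions along indifference surfaces, then
the fraction of pairs that block is $O(\alpha^{-1-k/2})$. For $U(x,y)=-\|x-y\|$ in
$\R^d$ with $d\ge2$, the fraction is $O(\alpha^{-(d+1)/2})$. We construct populations in
which a fraction of this order blocks, each pair gaining almost $(\ln 2)/\alpha$. So
neither our exponent nor the constant of ERS can be improved.

We next ask when approximate stability becomes exact (Theorem~\ref{th:random}). In a
random market with $n$ agents per side and bounded conditional utility densities, the
expected number of blocking pairs is $O(n^3/\alpha^2)$. For independent uniform
utilities, the sufficient condition of ERS for exact stability requires $\alpha$ of
order $n^3$. We show that the true threshold is $n^{3/2}$ and compute the limiting
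probability of stability at that scale.

Finally, we turn to the worst-off agents (Theorem~\ref{th:floor}). Suppose that the
types on one side lie in a compact subset of $\R^d$ and that utility is uniformly smooth
of order $\sigma\in[1,2]$ in these types. Then, whatever the populations, almost every
couple comes within $(\kappa\ln|\alpha|+O(1))/|\alpha|$ of the egalitarian level, where
$\kappa=1+(d-1)/\sigma$. For $d\ge2$, no smaller $\kappa$ works for this class of
markets.

\paragraph{Related literature.}
Under strict aligned preferences, the stable matching of a finite market is found by
repeatedly pairing the best remaining couple; see \citet{Eeckhout}. \citet{OS} observe
that this greedy matching is optimal for a sufficiently concave function of distance.
The bounds of ERS are, to our knowledge, the best available for Atkinson's index at
finite $\alpha$. Aligned markets with independent utilities are studied by \citet{LY}
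and \citet{ADS}, and we use the description of the greedy utilities by exponential
variables that appears in the latter paper. Our use of bounded conditional densities to
rule out near-ties is in the spirit of smoothed analysis \citep{BV}.

\citet{EH} advocate the proportion of blocking pairs as a measure of instability. A
bound $\ep$ on the gains from blocking gives a proportion $O(\ep)$ when each agent is
nearly indifferent to few partners; \citet{OR} use an ordinal version of this argument.
It yields $O(1/\alpha)$ in our setting. The further factor $\alpha^{-k/2}$ in
Theorem~\ref{th:count} comes from the change of variables of \citet{Minty}, which was
applied to general transport costs by \citet{MPW} and to nearly optimal pairs by
\citet{CPT}. We apply it inside each level set of $U$.

The limit $\alpha\to-\infty$ is an $L^\infty$ transport problem \citep{CDJ}.
\citet{BCD} estimate how fast the values of approximating problems converge.
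\citet{BJR} and \citet{JR} bound the largest displacement of an optimal plan using lower
bounds on the mass of balls. Theorem~\ref{th:floor} assumes nothing about the
populations, and its subject is the leading constant as $\alpha\to-\infty$. Its proof
uses sequences akin to the semi-ladders of \citet{FPST}, which we count by pushing
points along normals, as in \citet{Dudley}.

\section{Motivation}\label{sec:motivation}

Consider a school district and a planner with $\alpha>0$, who therefore maximizes the
sum of $e^{\alpha U}$. Suppose that she forms the couples $(x_1,y_1)$ and $(x_2,y_2)$.
Exchanging the two seats cannot help her, so
\begin{equation}\label{eq:swap}
e^{\alpha U(x_1,y_2)}+e^{\alpha U(x_2,y_1)}\le
e^{\alpha U(x_1,y_1)}+e^{\alpha U(x_2,y_2)}.
\end{equation}
If student $x_1$ and school $y_2$ block, with gains $s/\alpha$ and $t/\alpha$, then
$(s,t)$ belongs to
\[
R=\{(s,t)\in[0,\infty)^2:\ e^{-s}+e^{-t}\ge1\}.
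\]
The bound of ERS expresses the fact that $\min\{s,t\}\le\ln2$ on $R$. But $R$ also has
finite area:
\begin{equation}\label{eq:area}
|R|=\int_0^\infty-\ln(1-e^{-s})\,ds=\sum_{m\ge1}\frac1{m^2}=\zeta(2).
\end{equation}
Blocking thus requires two coincidences, one on each side, and this is the source of the
factor $\alpha^{-2}$ in random markets. In a continuum market such coincidences are
always available. There we use a different constraint: the set of blocking pairs must
itself satisfy an approximate stability condition.

For $\alpha<0$ the difficulty comes from long chains of exchanges.

\begin{example}\label{ex:chain}
A district has $n$ students and $n$ schools. Let $U(i,i)=0$ and $U(i+1,i)=1$, and let
$U=-1$ otherwise. Only the diagonal matching avoids utility $-1$. The planner minimizes
the sum of $e^{\alpha U}$. For large $n$ she prefers the cyclic shift to the diagonal,
since $(n-1)e^{\alpha}+e^{-\alpha}<n$. Now take one district of each size, each with
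positive mass, and set $U=-1$ across districts. The egalitarian level is $0$, yet for
every $\alpha<0$ every optimal matching gives utility $-1$ to a positive mass of agents.
\end{example}

A guarantee for the worst-off must therefore rest on an assumption that limits the
length of such chains.

\section{Blocking pairs and inequality}

We use the model of ERS. Types lie in complete separable metric spaces $X$ and $Y$ and
are distributed according to probability measures $\mu$ and $\nu$. The
\textbf{potential} $U\colon X\times Y\to\R$ is a bounded Borel function. A
\textbf{matching} is a probability measure $\pi$ on $X\times Y$ with marginals $\mu$ and
$\nu$. For $\alpha\neq0$, we call $\pi$ \textbf{$\alpha$-optimal} if it minimizes
Atkinson's index
\[
\int_{X\times Y}\frac{1-\exp(\alpha U(x,y))}{\alpha}\,d\pi(x,y)
\]
among all matchings. Such a matching exists when $U$ is continuous.

\paragraph{Measuring stability and fairness.}
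Draw two couples $(x_1,y_1)$ and $(x_2,y_2)$ independently from $\pi$. The smaller of
the gains that $x_1$ and $y_2$ obtain by pairing up is
\[
\Gamma=U(x_1,y_2)-\max\{U(x_1,y_1),U(x_2,y_2)\}.
\]
The matching is \textbf{$\ep$-stable} if $\Gamma\le\ep$ almost surely, and
\textbf{stable} if this holds with $\ep=0$. Its \textbf{blocking fraction} is
$B(\pi)=(\pi\times\pi)\{\Gamma>0\}$. Let $\Umin(\pi)$ be the essential infimum of $U$
under $\pi$. The \textbf{egalitarian level} $\Umin^*$ is the supremum of $\Umin(\pi)$
over all matchings. The result that we strengthen is the following.

\begin{ers}[ERS, Theorem 1]
Let $\pi$ be $\alpha$-optimal. If $\alpha>0$, then $\pi$ is $(\ln2)/\alpha$-stable. If
$\alpha<0$, then $\pi\{U<\Umin^*-\ep\}\le\ep$ for
$\ep=\max\{1,\ln|\alpha|\}/|\alpha|$.
\end{ers}

\subsection{The fraction of blocking pairs}

Let $X\subset\R^{d_1}$ and $Y\subset\R^{d_2}$ be compact. We say that $U$ has
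\textbf{rank at least $k$} at a point if it is the restriction of a $C^2$ function near
that point, the gradients $\nabla_xU$ and $\nabla_yU$ are nonzero there, and the
bilinear form $D^2_{xy}U$ has rank at least $k$ on
$(\nabla_xU)^\perp\times(\nabla_yU)^\perp$. The rank counts directions of horizontal
disagreement: moving $x$ along an indifference surface of $y$ changes how $x$ ranks the
neighbors of $y$.

\begin{theorem}\label{th:count}
\leavevmode
\begin{enumerate}
\item Suppose that $U$ has rank at least $k$ everywhere on the compact set $X\times Y$.
Alternatively, suppose that $X,Y\subset\R^d$ are compact, $d\ge2$, $U(x,y)=-\|x-y\|$,
and $k=d-1$. There is a constant $C=C(X,Y,U)$ such that, if $\mu$ and $\nu$ have
densities bounded by $\Lambda$ and $\pi$ is $\alpha$-optimal with $\alpha>0$, then
\[
(\pi\times\pi)\{\Gamma>-\delta\}\le C\Lambda^2\Big(\frac1\alpha+\delta\Big)^{1+k/2}
\qquad\text{for all }\delta\ge0.
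\]
In particular, $B(\pi)\le C\Lambda^2\alpha^{-1-k/2}$.
\item Let $d\ge2$, $U(x,y)=-\|x-y\|$, and $0<b<\ln2$. There are disjoint compact boxes
$X,Y\subset\R^d$ and constants $\Lambda,c>0$ with the following property. For every
large $\alpha$, there are populations with densities bounded by $\Lambda$ for which
every $\alpha$-optimal $\pi$ satisfies
\[
(\pi\times\pi)\{\Gamma>b/\alpha\}\ge c\,\alpha^{-(d+1)/2}.
\]
\end{enumerate}
\end{theorem}

On disjoint boxes the distance potential has rank $d-1$, so the exponent $1+k/2$ is
best possible for every $k\ge1$.

The parameter $\delta$ extends the count to markets that are only approximately
aligned. Suppose that every agent's true utility is within $\delta/2$ of $U$, with no
smoothness required of the difference. A pair that blocks under the true preferences has
$\Gamma>-\delta$, so part~1 bounds the fraction of such pairs.

All proofs are in Appendix~\ref{app}. For part~1, set $\ep=\delta+(\ln 2)/\alpha$ and
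sort the blocking pairs into $O(1/\ep)$ bands according to their utility. Within a band,
approximate stability becomes a monotonicity condition. It confines two coordinates to
width $O(\ep)$ and $k$ further coordinates to width $O(\sqrt\ep)$.

\subsection{Exact stability in random markets}

Now let each side consist of $n$ agents of equal mass, with utilities
\[
U_{ij}=f(x_i,y_j,\xi_{ij}).
\]
Here $f$ is measurable, and the types $(x_i)$, the types $(y_j)$, and the match-specific
shocks $(\xi_{ij})$ are three independent i.i.d.\ families. The market is
\textbf{$L$-diffuse} if $U_{ij}$ has a density bounded by $L$ conditionally on $x_i$,
and also conditionally on $y_j$. The shocks may be absent, in which case the market is a
sample from a continuum market.

\begin{theorem}\label{th:random}
Consider an $L$-diffuse market and $\alpha>0$, and let
$\lambda=\zeta(2)L^2n^3/\alpha^2$.
\begin{enumerate}
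\item The $\alpha$-optimal permutation, with any ties broken lexicographically, has at
most $\lambda$ blocking pairs in expectation.
\item With probability at least $1-\lambda$, the $\alpha$-optimal matching is unique and
stable.
\item Suppose that the $U_{ij}$ are independent and uniform on $[0,1]$. If
$n,\alpha\to\infty$ and $n^3/\alpha^2\to\theta\in[0,\infty]$, then
\[
\P(\text{the $\alpha$-optimal matching is unique and stable})\longrightarrow
\exp\Big(-\frac{\zeta(2)}{3}\,\theta\Big).
\]
\end{enumerate}
\end{theorem}

ERS deduce exact stability from Theorem~A when $(\ln2)/\alpha$ is below the smallest gap
between two utilities of the same agent. In the market of part~3 that gap is of order
$n^{-3}$. Theorem~\ref{th:random} halves the required exponent, from $3$ to $3/2$. As
$\theta\to0$, part~3 also shows that the constant $\zeta(2)$ in part~2 is within a factor
of three of the best one.

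\subsection{Fairness to the worst-off agents}

Let $Y\subset\R^d$ be compact, and let $X$ be arbitrary. For $\sigma\in[1,2]$, call $U$
\textbf{$\sigma$-regular} if there is $K\ge1$ such that, for each $(x,y)$, some vector
$p$ with $\|p\|\le K$ satisfies
\begin{equation}\label{eq:regular}
U(x,y')\ge U(x,y)+p\cdot(y'-y)-K\|y'-y\|^\sigma\qquad\text{for all }y'\in Y.
\end{equation}
A potential that is uniformly Lipschitz in $y$ is $1$-regular. One whose first and
second derivatives in $y$ are uniformly bounded on a convex neighborhood of $Y$ is
$2$-regular.

\begin{theorem}\label{th:floor}
Let $\sigma\in[1,2]$ and $\kappa=1+(d-1)/\sigma$.
\begin{enumerate}
\item If $Y\subset\R^d$ is compact and $U$ is $\sigma$-regular, there is
$C=C(Y,K,\sigma)$ such that, for all populations and all $\alpha\le-1$, every
$\alpha$-optimal $\pi$ satisfies
\[
\Umin(\pi)\ge\Umin^*-\frac{\kappa\ln|\alpha|+C}{|\alpha|}.
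\]
\item Let $d\ge2$ and consider the $\sigma$-regular potential
$U(x,y)=-\sum_{l=1}^d|x_l-y_l|^\sigma$ on $X=Y=[-1,3]^d$. For every sufficiently
negative $\alpha$, there are finite populations for which every $\alpha$-optimal $\pi$
satisfies
\[
\Umin(\pi)\le\Umin^*-\frac{\kappa\ln|\alpha|-(\kappa+1)\ln\ln|\alpha|}{|\alpha|}.
\]
\end{enumerate}
\end{theorem}

In regular markets, then, the exceptional group in Theorem~A disappears when the utility
tolerance is multiplied by $\kappa+o(1)$. Example~\ref{ex:chain} shows that some
assumption is needed. For $\sigma=2$ the potential in part~2 is a polynomial, so further
smoothness cannot bring the constant below $(d+1)/2$.

\section{Spatial matching and other applications}

\emph{School choice.} Let students and schools have bounded densities in a bounded
planar region. If utility is minus distance, the blocking fraction is $O(\alpha^{-3/2})$.
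Suppose instead that a student has location $a$ and score $s$, a school has location $b$
and quality $t$, and $U=-\|a-b\|^2+s+t$. This potential has rank $2$. With bounded,
compactly supported joint densities of $(a,s)$ and of $(b,t)$, the blocking fraction is
$O(\alpha^{-2})$.

\medskip\noindent
\emph{Ride sharing.} Let a batch contain $n$ riders and $n$ drivers, drawn independently
from densities bounded by $\Lambda$ in a planar region of diameter $D$. With utility
equal to minus distance, the market is $7\Lambda D$-diffuse. A single assignment problem
with $\alpha\gg\Lambda Dn^{3/2}$ therefore returns the stable matching with high
probability. A platform concerned with the longest pickup would take $\alpha<0$. With
street-grid distance, the longest pickup then exceeds the best achievable one by at most
$(2\ln|\alpha|+C)/|\alpha|$ for $\alpha\le-1$, whatever the size of the batch.

\subsection{Discussion}

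The lower bounds in Theorems~\ref{th:count} and~\ref{th:floor} use populations that
depend on $\alpha$. They settle the guarantees that hold uniformly over populations, and
a fixed market may converge faster. Likewise, $n^{3/2}$ is the threshold for the class
of diffuse markets; we do not determine the threshold for spatial samples. The two
bounds in Theorem~\ref{th:floor} agree in the leading term and leave a gap of order
$\ln\ln|\alpha|/|\alpha|$.

\appendix
\section{Proofs}\label{app}

Besides Theorem~A, we use the following case of Theorem~3 of \citet{BGMS}. If $\pi$
minimizes the integral of a bounded Borel cost $c$ among all matchings, then there are
Borel functions $\varphi\colon X\to[-\infty,\infty)$ and
$\chi\colon Y\to(-\infty,\infty]$ such that
\begin{equation}\label{eq:dual}
\varphi(x)-\chi(y)\le c(x,y)\ \text{ everywhere, with equality $\pi$-almost everywhere.}
\end{equation}
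In particular, for $\alpha>0$, inequality~\eqref{eq:swap} holds for any two couples in a
set of full $\pi$-measure. We write $|G|$ for the Lebesgue measure of a set $G$. The
constant $C$ may change from line to line.

\subsection{Proof of Theorem~\ref{th:count}}

Call a set $G$ of pairs \emph{$\ep$-stable} if
\[
U(x,\bar y)\le\max\{U(x,y),U(\bar x,\bar y)\}+\ep
\qquad\text{for all }(x,y),(\bar x,\bar y)\in G.
\]

\begin{lemma}\label{lm:volume}
Suppose that $U$ has rank at least $k$ at each point of a compact set
$Z\subset\R^{d_1}\times\R^{d_2}$. There is $C$ such that, for all $\ep>0$, every
$\ep$-stable Borel set $G\subset Z$ satisfies $|G|\le C\ep^{1+k/2}$.
\end{lemma}

\begin{proof}
We may assume $\ep\le1$. By compactness, it is enough to prove the bound in a
neighborhood of each point of $Z$, chosen independently of $\ep$ and $G$. By the rank
condition, there are linear coordinates $x=(a,a',s)$ and $y=(b,b',t)$, with
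$a,b\in\R^k$ and $s,t\in\R$, such that at the given point $dU=ds+dt$ and $D^2_{ab}U$ is
the identity. Let $M$ be one plus the operator norm of $D^2_{xy}U$ at that point, and
choose $\tau>0$ with
\[
\tau+8(4M^2+M)\tau^2\le\tfrac14.
\]
Our neighborhood is a product of two balls on which $\nabla_xU$, $\nabla_yU$, and
$D^2_{xy}U$ stay within $\tau$ of their values at the point.

Split the part of $G$ in this neighborhood into at most $C/\ep$ bands
$G_j=\{j\ep\le U<(j+1)\ep\}$. Take $(x,y)$ and $(\bar x,\bar y)$ in one band. By
$\ep$-stability,
\begin{equation}\label{eq:band}
\max\{U(x,\bar y),U(\bar x,y)\}\le\min\{U(x,y),U(\bar x,\bar y)\}+2\ep.
\end{equation}
Suppose that the two points have the same value of $(a',b',a+b)$. Then
$\bar x-x=(\Delta a,0,\Delta s)$ and $\bar y-y=(-\Delta a,0,\Delta t)$.
Apply~\eqref{eq:band} to $U(\bar x,y)-U(x,y)$ and to $U(x,\bar y)-U(\bar x,\bar y)$. The
mean value theorem gives $|\Delta s|\le2\ep+\tau(\|\Delta a\|+|\Delta s|)$. The same
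argument applies to $\Delta t$, so
\begin{equation}\label{eq:st}
|\Delta s|,\ |\Delta t|\le\omega:=4\ep+2\tau\|\Delta a\|.
\end{equation}

The quantity $U(x,y)+U(\bar x,\bar y)-U(x,\bar y)-U(\bar x,y)$ is at least $-4\ep$
by~\eqref{eq:band}. It is also an average of $(\bar x-x)^\top D^2_{xy}U\,(\bar y-y)$
over points of the neighborhood. Hence
\begin{align*}
-4\ep&\le-(1-\tau)\|\Delta a\|^2+M\big(2\omega\|\Delta a\|+\omega^2\big)\\
&\le-\big(\tfrac34-\tau\big)\|\Delta a\|^2+(4M^2+M)\omega^2
\le-\tfrac12\|\Delta a\|^2+32(4M^2+M)\ep^2,
\end{align*}
where the last step uses $\omega^2\le32\ep^2+8\tau^2\|\Delta a\|^2$. Thus
$\|\Delta a\|\le C\sqrt\ep$.

So once $(a',b',a+b)$ is fixed, $a$ lies in a ball of radius $C\sqrt\ep$. Once $a$ is
fixed too, \eqref{eq:st} confines $(s,t)$ to a square of side $4\ep$. Since
$(a',b',a+b)$ ranges over a bounded set, Fubini's theorem gives $|G_j|\le C\ep^{2+k/2}$.
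Summing over the bands proves the lemma.
\end{proof}

\begin{lemma}\label{lm:distance}
Let $X,Y\subset\R^d$ be compact, $d\ge2$, and $U(x,y)=-\|x-y\|$. There is $C$ such that,
for all $\ep>0$, every $\ep$-stable Borel set $G\subset X\times Y$ satisfies
$|G|\le C\ep^{(d+1)/2}$.
\end{lemma}

\begin{proof}
For $x\ne y$, put $e=(x-y)/\|x-y\|$. The gradients of $U$ are $\mp e$, and
$D^2_{xy}U=(I-ee^\top)/\|x-y\|$. So Lemma~\ref{lm:volume} applies with $k=d-1$ to
\[
Z=\{(x,y):x\in[0,1]^d,\ 1\le\|x-y\|\le2\}.
\]
Let $D>0$ be at least the diameter of $X\cup Y$. For $r=2^{-j}D$ with $j\ge1$, cover $X$
by $(D/r)^d$ cubes $Q$ of side $r$. After a translation and a rescaling by $1/r$, the
set $G\cap\{x\in Q,\ r\le\|x-y\|\le2r\}$ becomes an $(\ep/r)$-stable subset of $Z$.
These sets cover $G$ apart from the diagonal, which is null. Therefore
\[
|G|\le\sum_r\Big(\frac Dr\Big)^dr^{2d}\,C\Big(\frac\ep r\Big)^{(d+1)/2}
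=CD^d\ep^{(d+1)/2}\sum_rr^{(d-1)/2},
\]
and the last sum is finite because $d\ge2$.
\end{proof}

\begin{proof}[Proof of part 1]
By Theorem~A and continuity, $\Gamma\le(\ln2)/\alpha$ on
$\supp(\pi)\times\supp(\pi)$. Let $G$ be the set of pairs $(x_1,y_2)$ that come from
couples $(x_1,y_1),(x_2,y_2)\in\supp(\pi)$ with $\Gamma>-\delta$. It is a projection of
a $\sigma$-compact set, and hence Borel.

Take $(x,y),(\bar x,\bar y)\in G$. There are couples
$(x,y_1),(x_2,\bar y)\in\supp(\pi)$ with $U(x,y_1)<U(x,y)+\delta$ and
$U(x_2,\bar y)<U(\bar x,\bar y)+\delta$. The bound on $\Gamma$ for these two couples
gives
\[
U(x,\bar y)\le\max\{U(x,y),U(\bar x,\bar y)\}+\delta+\frac{\ln2}\alpha.
\]
So $G$ is $(\delta+1/\alpha)$-stable. Under $\pi\times\pi$ the pair $(x_1,y_2)$ has law
$\mu\times\nu$, and hence $(\pi\times\pi)\{\Gamma>-\delta\}\le\Lambda^2|G|$. Now apply
Lemma~\ref{lm:volume} or Lemma~\ref{lm:distance}.
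\end{proof}

\begin{proof}[Proof of part 2]
We pack about $\alpha^{(d+1)/2}$ small submarkets into a bounded region, so that the
planner treats them separately and leaves blocking pairs in each.

\emph{The model submarket.} For points of $\R^{d-1}\times\R$, put
\[
V\big((p,s),(q,t)\big)=s-t-\tfrac12\|p-q\|^2.
\]
Fix $g\in(b,\ln2)$. Choose $\ell$ large and then $\tau>0$ small so that
\begin{equation}\label{eq:gadget}
e^\tau\big(e^g+e^{-g-\ell^2}\big)<2e^{-\tau}\qquad\text{and}\qquad g-2\tau>b.
\end{equation}
Let $P_1=(0,0)$ and $P_2=(\ell e_1,g+\ell^2/2)$. The numbers $V_{ij}=V(P_i,P_j)$ are
$V_{11}=V_{22}=0$, $V_{21}=g$, and $V_{12}=-g-\ell^2$. Take disjoint closed balls
$D_1,D_2$ of equal radius around $P_1,P_2$ such that $|V-V_{ij}|\le\tau/2$ on
$D_i\times D_j$. Let $S$ bound the norms of all points of $D_1\cup D_2$ and all the
numbers $|V_{ij}|+\tau$.

\emph{The populations.} Put $h=\alpha^{-1/2}$, and fix $A$ so large that both $A/2-2S$
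and $(A-3S)^2/4-2S$ exceed $S+2$. A \emph{cell} is a pair $(w,r)$ with
$w\in Ah\Z^{d-1}\cap[0,1]^{d-1}$ and $r\in(1+Ah^2\Z)\cap[1,2]$. For $i=1,2$, it contains
the sets of types
\begin{align*}
X_i&=\{(w+h\sqrt r\,p,\ -r/2+h^2s):(p,s)\in D_i\},\\
Y_i&=\{(w+h\sqrt r\,q,\ r/2+h^2t):(q,t)\in D_i\}.
\end{align*}
All these sets are disjoint. For small $h$ they lie in $X=[-1,2]^{d-1}\times[-2,-1/4]$
and $Y=[-1,2]^{d-1}\times[1/4,2]$. Let $\mu$ be uniform on the union of the $X$-sets of
all cells, and $\nu$ on the union of the $Y$-sets. The four sets of a cell have the same
volume, of order $h^{d+1}$, and the number $J$ of cells is of order $h^{-d-1}$. So the
densities are bounded independently of $\alpha$.

Within a cell, Taylor expansion gives $\alpha(U(x,y)+r)=V((p,s),(q,t))+O(h^2)$,
uniformly over cells. For small $h$, therefore,
\begin{equation}\label{eq:incell}
|\alpha(U+r)-V_{ij}|\le\tau\quad\text{on }X_i\times Y_j.
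\end{equation}
In particular, types on opposite sides of the same cell are at distance at most
$r+Sh^2$.

\emph{Each cell is matched internally.} Take a type in the cell $(w,r)$ and a type on
the opposite side in another cell $(w',r')$ with $r'\ge r$. If $r'>r$, their last
coordinates differ by at least $r+(A/2-2S)h^2$. If $r'=r$, their last coordinates differ
by at least $r-2Sh^2$, and the remaining coordinates are at distance at least $(A-3S)h$.
Their distance is then at least $r+\big((A-3S)^2/4-2S\big)h^2-O(h^4)$. In both cases the
distance exceeds $r+(S+1)h^2$ for small $h$.

Let $\pi$ be $\alpha$-optimal, and suppose that some cell is not matched internally.
Take such a cell with the smallest $r$. Its two sides have equal mass, so a positive mass
on each side is matched to other cells, all with $r'\ge r$. These agents gain more than
$h^2=1/\alpha$ by pairing with each other, which contradicts Theorem~A.

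\emph{Each cell contains blocking pairs.} Within a cell,
$\pi(X_2\times Y_1)=\pi(X_1\times Y_2)$. If this mass were positive, then~\eqref{eq:swap}
and~\eqref{eq:incell} would contradict the first inequality in~\eqref{eq:gadget}. So
$X_1$ is matched with $Y_1$ and $X_2$ with $Y_2$. By~\eqref{eq:incell}, it follows that
$\Gamma\ge(g-2\tau)/\alpha>b/\alpha$ almost surely when $x_1\in X_2$ and $y_2\in Y_1$.
Since $\mu(X_2)=\nu(Y_1)$ in each cell and these masses sum to $1/2$, the
Cauchy--Schwarz inequality gives
\[
(\pi\times\pi)\{\Gamma>b/\alpha\}\ge\sum_{\text{cells}}\mu(X_2)^2\ge\frac1{4J}
\ge c\,\alpha^{-(d+1)/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:random}}

\begin{proof}[Proof of part 1]
Let $M$ be the lexicographically first permutation that maximizes
$\sum_ie^{\alpha U_{iM(i)}}$. Define $M^{ij'}$ in the same way for the reduced market in
which row $i$ and column $j'$ are deleted. If $M(i)=j'$, then $M$ agrees with $M^{ij'}$
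on the reduced market. Otherwise, substituting $M^{ij'}$ would give a better permutation,
or an equally good and lexicographically earlier one.

For $j\ne j'$, let $v$ denote the utility of column $j$ under $M^{ij'}$. If $(i,j)$
blocks $M$ and $j'=M(i)$, then~\eqref{eq:swap} implies
\begin{equation}\label{eq:triple}
\big(\alpha(U_{ij}-v),\ \alpha(U_{ij}-U_{ij'})\big)\in R.
\end{equation}
So the number of blocking pairs is at most the number of triples $(i,j,j')$ with
$j\ne j'$ that satisfy~\eqref{eq:triple}.

Fix a triple, and condition on all types and shocks of the reduced market. This fixes
$v$ and $y_j$, and $U_{ij}$ has conditional density at most $L$. After conditioning also
on $x_i$ and $\xi_{ij}$, the variable $U_{ij'}$ still has density at most $L$. Hence the
pair $(U_{ij},U_{ij'})$ has conditional density at most $L^2$. By~\eqref{eq:area}, the
event~\eqref{eq:triple} has probability at most $\zeta(2)L^2/\alpha^2$. There are fewer
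than $n^3$ triples.
\end{proof}

\begin{proof}[Proof of part 2]
Almost surely all the $U_{ij}$ are distinct, because any two of them are independent and
have densities once we condition on the agent they share, if there is one. The best
remaining pair blocks unless it is fully matched, so the unique stable matching is the
greedy one. Relabel the agents so that the greedy algorithm forms the couple $(m,m)$ when
$m$ agents remain on each side, and put $u_m=U_{mm}$. Then $u_1<\dots<u_n$, and
$U_{ij}<u_{\max\{i,j\}}$ for $i\ne j$. For $m\ge2$, define the event
\[
A_m=\big\{\big(\alpha(u_m-U_{mj}),\ \alpha(u_m-U_{im})\big)\in R
\text{ for some }i,j<m\big\}.
\]
Suppose that an optimal permutation $M$ is not the identity, and let $m$ be the largest
index that it moves. Then $j=M(m)$ and $i=M^{-1}(m)$ are smaller than $m$, and
\eqref{eq:swap} shows that $A_m$ occurs. So if no $A_m$ occurs, the identity is the only
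optimal permutation. By the Birkhoff--von Neumann theorem, it is then the only
$\alpha$-optimal matching.

Suppose that $A_m$ occurs, with witnesses $i$ and $j$. Deleting row $i$ and column $j$
does not change the greedy algorithm up to and including the formation of $(m,m)$. So
$(m,m)$ is a greedy couple of the reduced market. In the original labels, there are $n^2$
choices of the deleted agents, and the reduced market has $n-1$ greedy couples. Given the
types and shocks of the reduced market, the two utilities that link such a couple to the
deleted agents are independent and have densities at most $L$. By~\eqref{eq:area} and the
union bound,
\[
\P\Big(\bigcup_mA_m\Big)\le n^2(n-1)\,\frac{\zeta(2)L^2}{\alpha^2}\le\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 3]
We keep the notation of part~2. The relabeled matrix is uniformly distributed on the
subset of $[0,1]^{n\times n}$ defined by the inequalities above. Hence, given
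$u=(u_1,\dots,u_n)$, the off-diagonal entries are independent, and $U_{ij}$ is uniform on
$[0,u_{\max\{i,j\}}]$. In particular, the events $A_m$ are conditionally independent.

Given the earlier greedy steps, $u_m$ is the maximum of $m^2$ independent uniform
variables on $[0,u_{m+1}]$, where $u_{n+1}=1$. So
\[
u_m=\exp\Big(-\sum_{l=m}^n\frac{E_l}{l^2}\Big)
\]
with independent standard exponential variables $E_l$. For $m\ge2$ this gives
\begin{equation}\label{eq:moment}
1\le\E\,u_m^{-2}\le\prod_{l\ge m}\big(1-2/l^2\big)^{-1}.
\end{equation}
The right-hand side is finite and tends to $1$ as $m\to\infty$. In particular, $1/u_2$
is bounded in probability.

\emph{Lower bound.} We may assume $\theta<\infty$. By the union bound
and~\eqref{eq:area},
\[
\P(A_m\mid u)\le q_m:=\frac{\zeta(2)(m-1)^2}{\alpha^2u_m^2}.
\]
Since $u_m\le1$, \eqref{eq:moment} implies that $\sum_mq_m\to\zeta(2)\theta/3$ in $L^1$.
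Also $\max_mq_m\le\zeta(2)n^2/(\alpha u_2)^2\to0$ in probability. The conditional
probability that no $A_m$ occurs is at least $\prod_m(1-q_m)_+$, which therefore tends to
$e^{-\zeta(2)\theta/3}$ in probability. Taking expectations gives the lower bound.

\emph{Upper bound.} We may assume $\theta>0$. Fix $\theta'\in(0,\theta)$ and
$\delta\in(0,1)$, and put $N=\lfloor(\theta'\alpha^2)^{1/3}\rfloor$ and
$T=\ln(2/\delta)$. Then $N\le n$ eventually, $N\to\infty$, and $N/\alpha\to0$. The set
\[
R_\delta=\{(s,t)\in[0,\infty)^2:e^{-s}+e^{-t}>1+\delta\}
\]
lies in $[0,T]^2$. With probability tending to one,
\begin{equation}\label{eq:good}
\frac{NT}{\alpha u_2}\le\delta,\qquad\text{and}\qquad
\alpha(u_m-u_i)\ge T\ \text{ whenever $m\le N$ and $1\le i\le m-\delta N$.}
\end{equation}
The first claim holds because $1/u_2$ is bounded in probability. For the second, the law
of large numbers gives $\sum_{l=i}^{m-1}E_l\ge\delta N/2$ for all such $i$ and $m$ at
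once, with probability tending to one. Then $u_m-u_i\ge u_2(1-e^{-\delta/(2N)})$, and
$\alpha/N\to\infty$.

Condition on a vector $u$ that satisfies~\eqref{eq:good}. For $2\le m\le N$, let $j$ and
$i$ be the indices below $m$ that maximize $U_{mj}$ and $U_{im}$, respectively. Let
$A_m'$ be the event that $i,j\le m-\delta N$ and
$\big(\alpha(u_m-U_{mj}),\alpha(u_m-U_{im})\big)\in R_\delta$. On $A_m'$,
\[
e^{\alpha U_{mj}}+e^{\alpha U_{im}}>(1+\delta)e^{\alpha u_m}
\ge e^{\alpha u_m}+e^{\alpha u_i}+e^{\alpha u_j}.
\]
So the identity can be improved by forming $(m,j)$ and $(i,m)$, together with $(j,i)$ if
$i\ne j$. Thus the stable matching is not $\alpha$-optimal if some $A_m'$ occurs.

The events $A_m'$ are conditionally independent. The probability density that the row
maximum is at a specified $j$ and has gap $u_m-U_{mj}=z\le T/\alpha$ equals
$u_m^{-1}(1-z/u_m)^{m-2}$. By~\eqref{eq:good}, this is at least $1-\delta$. The same
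holds, independently, for the column. Hence
\[
\sum_{m=2}^N\P(A_m'\mid u)\ge\frac{(1-\delta)^2|R_\delta|}{\alpha^2}
\sum_{m=2}^N(m-\delta N-1)_+^2\longrightarrow(1-\delta)^5|R_\delta|\,\frac{\theta'}3.
\]
The probability that the stable matching is $\alpha$-optimal therefore has upper limit at
most $\exp(-(1-\delta)^5|R_\delta|\theta'/3)$. Let $\delta\downarrow0$, so that
$|R_\delta|\uparrow\zeta(2)$, and let $\theta'\uparrow\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:floor}}

Write $\beta=-\alpha$, so that an $\alpha$-optimal matching minimizes the integral of
$c=e^{-\beta U}$. A \emph{ladder} is a sequence of pairs $(x_i,y_i)$ such that, for some
$t\in\R$,
\[
U(x_i,y_i)\ge t\ \text{ for all }i,\qquad U(x_i,y_j)<t-1/\beta\ \text{ for all }i<j.
\]

\begin{lemma}\label{lm:ladder}
If every ladder has at most $N$ pairs, then every $\alpha$-optimal $\pi$ satisfies
$\Umin(\pi)\ge\Umin^*-(1+\ln N)/\beta$.
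\end{lemma}

\begin{proof}
Fix $t<\Umin^*$ and a matching $\pi'$ under which $U\ge t$ almost surely. Put
$H=e^{1-\beta t}$. It is enough to show that $c\le NH$ holds $\pi$-almost surely and then
let $t\uparrow\Umin^*$.

Take $\varphi$ and $\chi$ from~\eqref{eq:dual}. Since $c>0$, we have $\chi(y)<\varphi(x)$
$\pi$-almost surely. So for every $s\in\R$,
\begin{equation}\label{eq:cross}
\pi\{\chi(y)\le s<\varphi(x)\}=\mu\{\varphi>s\}-\nu\{\chi>s\}
\le\pi'\{\chi(y)\le s<\varphi(x)\}.
\end{equation}
Suppose that $\pi\{c>NH\}>0$. Then for some rational $s$, the set
$\{\chi(y)\le s,\ \varphi(x)>s+NH\}$ has positive $\pi$-measure. Put $s_i=s+(N-i)H$ for
$i=0,\dots,N$. By~\eqref{eq:cross}, there are pairs $(x_i,y_i)$ with $U(x_i,y_i)\ge t$
and $\chi(y_i)\le s_i<\varphi(x_i)$. For $i<j$,
\[
c(x_i,y_j)\ge\varphi(x_i)-\chi(y_j)>s_i-s_j\ge H,
\]
that is, $U(x_i,y_j)<t-1/\beta$. This is a ladder with $N+1$ pairs, a contradiction.
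\end{proof}

\begin{lemma}\label{lm:packing}
Let $0<h\le r\le1$. Suppose that points $y_1,\dots,y_N\in Y$ and vectors $q_i$ with
$\|q_i\|\le r$ satisfy
\[
q_i\cdot(y_j-y_i)\le\|y_j-y_i\|^2-h^2\qquad\text{for all }i<j.
\]
Then $N\le Crh^{-d-1}$, where $C$ depends only on $Y$.
\end{lemma}

\begin{proof}
The points $y_i$ with $\|q_i\|\le h$ are more than $h/2$ apart, so there are at most
$Ch^{-d}\le Crh^{-d-1}$ of them. Split the other indices into classes $s<\|q_i\|\le2s$,
where $s=h,2h,4h,\dots$ and $s<r$. In one class, put $e_i=q_i/\|q_i\|$. Multiplying the
hypothesis by $s/\|q_i\|\in[1/2,1)$ gives
\begin{equation}\label{eq:class}
s\,e_i\cdot\Delta\le\|\Delta\|^2-h^2/2\qquad\text{for }\Delta=y_j-y_i,\ i<j.
\end{equation}
We claim that, within the class, the sets
\[
F_i=\Big\{y_i+\frac s4e_i+z:\ \|z\|\le\frac h8,\ |e_i\cdot z|\le\frac{h^2}{8s}\Big\}
\]
are disjoint. Suppose that $y_i+a=y_j+b$ with $i<j$, where $a=se_i/4+z_i$ and
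$b=se_j/4+z_j$ are as in the definition. Then $\Delta=a-b$ and
$\|a\|^2-\|b\|^2\ge-9h^2/64$. We have $2a\cdot\Delta=\|\Delta\|^2+\|a\|^2-\|b\|^2$ and
$4z_i\cdot\Delta\le\|\Delta\|^2+4\|z_i\|^2$. Therefore
\[
s\,e_i\cdot\Delta=4a\cdot\Delta-4z_i\cdot\Delta\ge\|\Delta\|^2-\tfrac{11}{32}h^2,
\]
which contradicts~\eqref{eq:class}.

Each $F_i$ lies within distance $1$ of $Y$ and, since $s\ge h$, has volume at least
$h^{d+1}/(Cs)$. So the class has at most $Csh^{-d-1}$ members. The values of $s$ sum to
less than $2r$.
\end{proof}

\begin{proof}[Proof of part 1]
Take a ladder with $N$ pairs, and let $p_i$ be the vector given by~\eqref{eq:regular} at
$(x_i,y_i)$. Define $h\le1$ by $2Kh^\sigma=1/\beta$. For $i<j$ and $\Delta=y_j-y_i$,
\[
\frac{p_i\cdot\Delta}{K}<\|\Delta\|^\sigma-2h^\sigma\le h^{\sigma-2}\|\Delta\|^2-h^\sigma.
\]
The second inequality follows by treating $\|\Delta\|\le h$ and $\|\Delta\|>h$
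separately. So Lemma~\ref{lm:packing} applies with $r=h^{2-\sigma}$ and $q_i=rp_i/K$. It
gives $N\le Ch^{1-\sigma-d}=C(2K\beta)^\kappa$, and Lemma~\ref{lm:ladder} completes the
proof.
\end{proof}

For part~2, put $\rho(x,y)=\sum_l|x_l-y_l|^\sigma$. The potential $-\rho$ is
$\sigma$-regular on the cube: it is Lipschitz, and for $\sigma>1$ its gradient is
H\"older continuous with exponent $\sigma-1$. We now embed a chain like that of
Example~\ref{ex:chain}. From here on, subscripts of $x$ and $y$ index agents.

\begin{lemma}\label{lm:chain}
Let $d\ge2$. There is $c_0>0$ such that, for all small $\eta>0$, the cube $[-1,3]^d$
contains points $x_1,y_1,\dots,x_n,y_n$ with $n\ge c_0\eta^{-\kappa}$ and
\begin{enumerate}
\item[(i)] $\rho(x_i,y_i)=1$ for all $i$;
\item[(ii)] $\rho(x_i,y_{i-1})\le1-\eta$ for $i\ge2$;
\item[(iii)] $\rho(x_i,y_j)\ge1+\eta$ for $i<j$, with equality for $(i,j)=(1,n)$.
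\end{enumerate}
\end{lemma}

\begin{proof}
In the plane spanned by the basis vectors $e_1$ and $e_d$, let $v_0,\dots,v_7$ be the
points
\[
(1,0),\ (0,0),\ (0,1),\ (0,2),\ (1,2),\ (2,2),\ (2,1),\ (2,0).
\]
Neighbors in this cycle have $\rho=1$, and all other pairs of distinct points have
$\rho\ge2$. Fix $a\in(0,1/4)$ so small that moving each argument by at most $2a$ in every
coordinate changes each $\rho(v_p,v_q)$ by less than $1/2$. We say that a point obtained
in this way is \emph{near} the corresponding $v_p$.

The first pair is $(v_0-se_1,\,v_1-se_1)$, where $(1+s)^\sigma=1+\eta$. Next comes a
block of pairs, defined below, with $x_i$ near $v_1=0$ and $y_i$ near $v_2=e_d$. The last
five pairs are $(v_2,v_3),\dots,(v_6,v_7)$. Condition (i) holds outside the block, and
$\rho(x_1,y_n)=1+\eta$. Consider any other instance of (ii) or (iii) whose two indices
are not both in the block. In (ii) the two points are near the same vertex, so
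$\rho<1/2$. In (iii) they are near distinct non-neighboring vertices, so $\rho>3/2$. It
remains to construct a block that satisfies (i)--(iii) internally.

Put $h=3\eta^{1/\sigma}$. The $y$-points of the block are all points $(w,z)$ with
$w\in h\Z^{d-1}\cap[0,a]^{d-1}$ and $z\in(1+8\eta\Z)\cap[1,1+a]$. There are at least
$(a/h)^{d-1}a/(8\eta)=c_0\eta^{-\kappa}$ of them. List them layer by layer, in increasing
order of $z$. Within the layers, follow a fixed Hamiltonian path of the grid, alternately
forward and backward. Thus $y_i=(w_i,z_i)$ is either a grid neighbor of $y_{i-1}$ in the
same layer or the first point of its layer. In the latter case it lies directly above
$y_{i-1}$, unless it is the first point of the block.

If $y_i$ is the first point of its layer, let $x_i=y_i-e_d$. Then (i) holds, and
$\rho(x_i,y_{i-1})=(1-8\eta)^\sigma\le1-\eta$ when $y_{i-1}$ is in the block. Later
points of the same layer have $\rho\ge1+h^\sigma$, and points of higher layers have
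$\rho\ge(1+8\eta)^\sigma$. This gives (iii).

Otherwise, let
\[
x_i=\big(\tfrac23w_{i-1}+\tfrac13w_i,\ z_i-b\big),\qquad\text{where }
b^\sigma=1-2^\sigma\eta.
\]
The first $d-1$ coordinates contribute $\eta$ to $\rho$ at the grid point $w_{i-1}$ and
$2^\sigma\eta$ at $w_i$. At any other grid point they contribute at least
$\min\{4^\sigma,1+3^\sigma\}\,\eta\ge(2^\sigma+1)\eta$. This proves (i), (ii), and also
(iii) within the layer. For small $\eta$ we have $b\ge1/2$, so by convexity a point of a
higher layer has
\[
\rho\ge\eta+(b+8\eta)^\sigma\ge\eta+b^\sigma+4\eta\ge1+\eta.
\]
Finally, $1-4\eta\le b\le1$, so all $x$-points of the block are near $v_1$ when $\eta$ is
small.
\end{proof}

\begin{proof}[Proof of part 2]
Apply Lemma~\ref{lm:chain} with $\beta\eta=\kappa\ln\beta-(\kappa+1)\ln\ln\beta$. By (i)
and (iii), the $x_i$ are distinct, and so are the $y_i$. Let $\mu$ and $\nu$ be uniform
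on these points. The diagonal matching shows that $\Umin^*\ge-1$.

Under the normalized cost $e^{\beta(\rho-1)}$, the diagonal matching has total cost $n$.
The matching that pairs $x_i$ with $y_{i-1}$ for $i\ge2$ and $x_1$ with $y_n$ has total
cost at most $(n-1)e^{-\beta\eta}+e^{\beta\eta}$. This is $o(n)$ as $\beta\to\infty$,
because $\beta\eta\to\infty$ and
\[
e^{\beta\eta}=\frac{\beta^\kappa}{(\ln\beta)^{\kappa+1}},\qquad
n\ge c_0\Big(\frac{\beta}{\kappa\ln\beta}\Big)^\kappa.
\]
So for large $\beta$, an $\alpha$-optimal matching $\pi$ is not the diagonal one. The
indices of the two partners have the same mean under $\pi$, and hence $\pi$ gives
positive mass to some $(x_i,y_j)$ with $i<j$. By (iii),
$\Umin(\pi)\le-1-\eta\le\Umin^*-\eta$.
\end{proof}

\end{document}
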